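\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\tr}{tr}
\newcommand{\dt}{\delta\tau}
\newcommand{\dH}{\delta H}
\newcommand{\tb}{\bar\tau}
\newcommand{\cost}{\mathfrak{C}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\renewcommand{\theenumi}{\roman{enumi}}

\title{A Short Derivation of the Cost of\\
  Generalised Hybrid Monte Carlo\\ for Free Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give an elementary proof of Kennedy and Pendleton's comparison
of Hybrid Monte Carlo (HMC), Generalised HMC (GHMC) and Second Order Langevin
Monte Carlo (L2MC) for free field theory, in their model of independent
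Metropolis decisions. We show that the energy error is exactly a mixture of
Gaussians, and that the autocorrelation of a squared mode follows from that of
a mode of twice the frequency. From these two identities we recover the optimal
parameters, the common volume dependence $V^{5/4}$, the exponents $z=1$ for HMC
and $z=3/2$ for L2MC, and the L2MC constant $2(10/\pi)^{1/4}$. A single
inequality shows that long trajectories are optimal.
\end{abstract}

\section{Introduction}

Hybrid Monte Carlo~\cite{duane} discards its momenta after each long
trajectory, whereas the L2MC algorithm of Horowitz~\cite{horowitz} changes them
slightly after every integration step. Kennedy and Pendleton~\cite{kp} compared
the two as special cases of GHMC for a free field of mass $m$ on $V$ sites,
treating successive Metropolis decisions as independent. Their main result
concerns the magnetic susceptibility in one dimension. It says that the best
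trajectories have length of order $1/m$, and that for large $V$ and small $m$
the costs after tuning are
\[
  \cost_{\rm GHMC}\asymp\cost_{\rm HMC}\asymp V^{5/4}m^{-1},\qquad
  \cost_{\rm L2MC}\sim2(10/\pi)^{1/4}\,V^{5/4}m^{-3/2}.
\]
Their derivation uses an asymptotic expansion of the acceptance rate, Bessel
function sums, the inverse of a $4\times4$ matrix, a Gr\"obner basis and Sturm
sequences. The region containing the L2MC minimum is read from a graph.

In this paper we prove the result from two exact identities,
(\ref{eq:mixture}) and~(\ref{eq:doubling}), each of which takes a few lines.
They put the cost in a form that can be minimised by hand. We also keep the
dependence of the acceptance rate on the mean trajectory length, which is
neglected in the GHMC optimisation of~\cite{kp}, and we find that GHMC improves
on HMC by a factor of at most $\sqrt3$.

We know of no other derivation of the whole comparison, but its parts have a
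history. The $\erfc$ law for the acceptance rate is due to Gupta \emph{et
al.}~\cite{gupta}. It was proved with the central limit theorem by Beskos
\emph{et al.}~\cite{beskos} for product distributions, and by Calvo,
Sanz-Alonso and Sanz-Serna~\cite{calvo} for Gaussians. The latter also found the
exact rate for one oscillator, which (\ref{eq:mixture}) extends. A central limit
theorem does not suffice for L2MC, whose optimal rejection rate tends to zero.
Autocorrelations without rejections are computed in~\cite{rhmc,skeel,malt}; the
last two use Hermite polynomials or Wick's theorem, as we do.
Bou-Rabee~\cite{persistence} has recently bounded mixing times for L2MC and a
variant without assuming independent decisions. For L2MC his lower bound
corresponds to $V^{7/6}m^{-1}$, and he observes $z\approx3/2$ numerically on
other targets.

Section~\ref{sec:ghmc} fixes the notation. We find the mean energy error in
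Section~\ref{sec:leapfrog}, the acceptance rate in Section~\ref{sec:acc}, and
the autocorrelation functions in Section~\ref{sec:auto}.
Section~\ref{sec:costs} minimises the cost and collects the results in
Theorem~\ref{thm:main}, and Section~\ref{sec:conc} discusses their scope. One
routine estimate of a Riemann sum is left to the Appendix.

\section{The GHMC Algorithm for Free Fields}\label{sec:ghmc}

In real Fourier modes the one dimensional theory has the Hamiltonian
\[
  H=\frac12\sum_{p\in\mathbb Z_V}(\pi_p^2+\omega_p^2\phi_p^2),\qquad
  \omega_p^2=m^2+4\sin^2\frac{\pi p}V .
\]
In equilibrium the vectors $(\omega_p\phi_p,\pi_p)^T$ are independent standard
Gaussians, and all our matrices act on these vectors. The magnetisation $M$ is
proportional to $\phi_0$, which has frequency $m$, and we write
$M^2_c=M^2-\av{M^2}$.

A GHMC update has two parts.
\begin{enumerate}
\item Take $k$ leapfrog steps of size $\dt$, and accept the result with
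  probability $\min(1,e^{-\dH})$, where $\dH$ is the change in $H$. On
  rejection return to the starting point and reverse the momenta.
\item Replace $\pi$ by $\pi\cos\vartheta+\xi\sin\vartheta$, where $\xi$ is fresh
  standard Gaussian noise.
\end{enumerate}
We put $c=\cos\vartheta\in(-1,1)$ and $\tb=k\,\dt$. HMC is the case $c=0$, and
L2MC is the case $k=1$.

We take $0<m\le1$ and $V\ge\max(4,m^{-2})$. This includes the regime
of~\cite{kp}, in which $V\to\infty$ first. We take $0<\dt\le\frac12$, so that
every mode is stable; the optimal step sizes will tend to zero. The symbols
$\gtrsim$, $\lesssim$ and $\asymp$ hide only absolute positive constants.

\section{Leapfrog Evolution}\label{sec:leapfrog}

If a mode is multiplied by a matrix $U$ with $\det U=1$, its mean energy error
is
\[
  \mu(U)=\tfrac12\tr U^TU-\det U
    =\tfrac12(U_{11}-U_{22})^2+\tfrac12(U_{12}+U_{21})^2 .
\]
The last expression is unchanged by adding a multiple of $\Id$ to $U$. When
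$\tr U=2\cos\theta$ the Cayley--Hamilton theorem gives
$U^k\sin\theta=U\sin k\theta-\Id\sin(k-1)\theta$, so
\begin{equation}\label{eq:power}
  \mu(U^k)=\mu(U)\,\frac{\sin^2k\theta}{\sin^2\theta}.
\end{equation}
For leapfrog, with $h=\omega_p\dt$, this gives the known formula~\cite{blanes}
\begin{equation}\label{eq:mup}
  U=\begin{pmatrix}1-h^2/2&h\\-h+h^3/4&1-h^2/2\end{pmatrix},\qquad
  \mu_p\equiv\mu(U^k)=\frac{h^4\sin^2k\theta}{32(1-h^2/4)},
\end{equation}
where $\theta=2\arcsin(h/2)$.

Let $\mu=\av\dH=\sum_p\mu_p$. For $k=1$ we have $\mu_p=h^6/32$. The average of
$(2\sin(\pi p/V))^{2j}$ over $p$ is $\binom{2j}j$ when $j<V$, so
\begin{equation}\label{eq:mu1}
  \mu=\frac{sV\dt^6}{32},\qquad
  s\equiv\frac1V\sum_p\omega_p^6=20+18m^2+6m^4+m^6\qquad(k=1).
\end{equation}
For long trajectories $\sin^2k\theta$ averages to $\frac12$. More precisely, the
Appendix shows that, for an absolute constant $\varepsilon_0>0$,
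\begin{align}
  &\mu\gtrsim V\dt^4\min(1,\tb^2)
    &&\text{if }\tb\le\max(1,\varepsilon_0V),\label{eq:mulow}\\
  &\mu\sim\tfrac3{32}V\dt^4
    &&\text{if }m,\ \dt,\ 1/\tb,\ \tb/V\to0.\label{eq:mulim}
\end{align}

\section{Acceptance Rates}\label{sec:acc}

Let $P=\av{\min(1,e^{-\dH})}$, and let $r=(1-P)/P$ be the odds of a rejection.
For any $2\times2$ matrix with $\det U=1$,
\[
  \det\left[(1-\lambda)\Id+\lambda U^TU\right]=1+2\lambda(1-\lambda)\mu(U).
\]
The factor $\lambda(1-\lambda)$ appears at leading order in~\cite{kp}; we use
the fact that it is exact. Let $\eta$ and the $\eta_p$ be independent standard
Gaussians, and put $Q=\sum_p\mu_p\eta_p^2$. For $0\le\lambda\le1$ Gaussian
integration gives
\[
  \av{e^{-\lambda\dH}}=\prod_p\bigl[1+2\lambda(1-\lambda)\mu_p\bigr]^{-1/2}
  =\av{e^{-\lambda(1-\lambda)Q}}=\av{e^{-\lambda(Q+\eta\sqrt{2Q})}}.
\]
A distribution is determined by its Laplace transform on an interval, so $\dH$
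is distributed as $Q+\eta\sqrt{2Q}$. A Gaussian density $f$ of mean $Q$ and
variance $2Q$ satisfies $e^{-y}f(y)=f(-y)$, so its acceptance rate is
$2\int_{-\infty}^0f=\erfc(\frac12\sqrt Q)$. Hence, in every volume,
\begin{equation}\label{eq:mixture}
  P=\av{\erfc\bigl(\tfrac12\sqrt Q\bigr)}.
\end{equation}

The function $\psi(y)=\erf(\frac12\sqrt y)$ is increasing and concave, and
$\psi(0)=0$. Thus $|\psi(Q)-\psi(\mu)|\le\psi(\mu)|Q/\mu-1|$ when $\mu>0$. Since
$Q$ has mean $\mu$ and variance $2\sum_p\mu_p^2$, this and Jensen's inequality
give the $\erfc$ law with a bound on the \emph{relative} error of the rejection
rate,
\begin{equation}\label{eq:erfc}
  0\le1-\frac{1-P}{\erf(\frac12\sqrt\mu)}
    \le\frac1\mu\Bigl(2\sum_p\mu_p^2\Bigr)^{1/2}.
\end{equation}
Concavity also gives $\psi(Q)\ge\sum_p(\mu_p/\mu)\,\psi(\mu\eta_p^2)$. By
rotational symmetry in the $(\eta,\eta_0)$ plane it follows that
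\[
  1-P\ge\av{\psi(\mu\eta_0^2)}
  =\Pr\bigl(|\eta|<|\eta_0|\sqrt{\mu/2}\bigr)=\frac{2\chi}\pi,
  \qquad\chi=\arctan\sqrt{\mu/2}.
\]
As $\chi\ge\sin\chi$ and $\frac\pi2-\chi\le\frac\pi2\cos\chi$, we obtain
\begin{equation}\label{eq:odds}
  r\ge\frac\chi{\pi/2-\chi}\ge\frac2\pi\tan\chi=\frac{\sqrt{2\mu}}\pi .
\end{equation}

\begin{example}
Only area preservation was used, so higher order integrators are covered as
well. If one step differs from the exact rotation by $Eh^{2n+3}+O(h^{2n+4})$,
then $\mu(U)=\kappa h^{4n+6}+O(h^{4n+7})$, where
$2\kappa=(E_{11}-E_{22})^2+(E_{12}+E_{21})^2$, and $\theta=h+O(h^2)$. Let
$V\to\infty$ with $V\dt^{4n+4}\to x$ and $\tb\to\tau$.
Equations~(\ref{eq:power}) and~(\ref{eq:erfc}) give
\[
  P=\erfc\bigl(\tfrac12\sqrt\mu\bigr)+o(1),\qquad
  \mu=\frac{\kappa x}V\sum_p\omega_p^{4n+4}\sin^2\omega_p\tau+o(1).
\]
This is the acceptance formula of~\cite{kp}, where $\kappa$ is written
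$2\rho_{n,1}^2$.
\end{example}

\section{Autocorrelation Functions}\label{sec:auto}

Autocorrelations are computed in the same model as in~\cite{kp}.

\begin{assumption}\label{ass}
Each trajectory is accepted with the probability $P$ of Section~\ref{sec:acc},
independently of everything else. An accepted trajectory follows the exact
Hamiltonian flow for a time $\tau$. The lengths $\tau$ are drawn independently,
and are either exponentially distributed with mean $\tb$, or fixed and equal to
$\tb$. L2MC has fixed lengths.
\end{assumption}

For an operator $\Omega$ of mean zero, let $\Omega_\ell$ be its value after
$\ell$ updates started in equilibrium, and let $t_\ell$ be the total length of
these trajectories. The Laplace transformed autocorrelation function, the
integrated autocorrelation and the cost per independent measurement are
\[
  F_\Omega(\beta)=\sum_{\ell\ge1}
    \frac{\av{e^{-\beta t_\ell}\Omega_\ell\Omega_0}}{\av{\Omega^2}},\qquad
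  A_\Omega=\lim_{\beta\downarrow0}F_\Omega(\beta),\qquad
  \cost=(1+2A_\Omega)\frac{V\tb}\dt .
\]

\subsection{Polynomial Operators}

Condition on the trajectory lengths and the Metropolis decisions. Each mode is
then an independent linear Gaussian process. An update multiplies it by
$B={\rm diag}(1,c)\,O$ and adds noise, where $O$ is a rotation through
$\omega\tau$ on acceptance and ${\rm diag}(1,-1)$ on rejection. Put
\[
  (u_\ell,v_\ell)^T=B_\ell\cdots B_1(1,0)^T .
\]
The values of $\omega\phi$ after $0$ and $\ell$ updates are standard Gaussians
with covariance $u_\ell$. By Wick's theorem, the autocorrelation functions of
$\phi$ and of $\phi^2_c$ are $\av{u_\ell}$ and $\av{u_\ell^2}$. In particular
$A_{\phi_c^2}=\sum_{\ell\ge1}\av{u_\ell^2}\ge0$ by monotone
convergence.\footnote{When this sum is finite its terms decay geometrically,
since they are entries of the powers of a fixed matrix. Then also
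$A_\phi=\sum_{\ell\ge1}\av{u_\ell}$.}

In the same way a product of Hermite polynomials
$\prod_p{\rm He}_{d_p}(\omega_p\phi_p)$ has autocorrelation function
$\langle\prod_pu_{p,\ell}^{d_p}\rangle$. Summing a geometric series, $1+F$ is
the first diagonal entry of
$\bigl(\Id-\langle e^{-\beta\tau}\bigotimes_pB_p^{\otimes d_p}\rangle\bigr)^{-1}$.
Distinct products are conditionally uncorrelated at all lags, so this determines
$F$ for every polynomial in the fields. For degrees one and two we can do
without the matrix.

\subsection{Linear and Quadratic Operators}

Put $w=u+iv$. A trajectory sends $w$ to $e^{-i\omega\tau}w$ if it is accepted,
and to $\bar w$ if it is not. So it conserves $|w|^2$, and it acts on $w^2$ just
as it acts on $w$, but at twice the frequency.

For $\beta>0$ let $[f]$ be the expected sum of $e^{-\beta t}f(u,v)$ over the
starts of all trajectories, where $t$ is the elapsed time. Let $[f]'$ be the
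same sum over their ends, taken after the decision and before the refreshment.
The first trajectory starts at $(1,0)$, and refreshment multiplies $v$ by $c$,
so
\begin{equation}\label{eq:refresh}
  [u^d]=1+[u^d]',\qquad[u^av^b]=c^b[u^av^b]'\quad(b\ge1).
\end{equation}
Averaging over one trajectory gives
\[
  [w^d]'=(a_d-ib_d)[w^d]+\rho\,\overline{[w^d]},
\]
where the real numbers $a_d$, $b_d$ and $\rho$ are defined by\footnote{Written
in this way, (\ref{eq:Lambda})--(\ref{eq:Fquad}) hold for any distribution of
lengths, and also if $P$ depends on $\tau$.}
\[
  a_d+ib_d=\av{Pe^{(-\beta+id\omega)\tau}},\qquad
  \rho=\av{(1-P)e^{-\beta\tau}}.
\]
With $[w^d]=X+iY$ and $[w^d]'=X'+iY'$ this reads
\[
  X'=(\rho+a_d)X+b_dY,\qquad Y'=-b_dX+(a_d-\rho)Y .
\]
For $d=1$ and $d=2$ the imaginary part of $w^d$ is $v$ and $2uv$ respectively,
so in both cases $Y=cY'$ by~(\ref{eq:refresh}). Eliminating $Y$,
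\begin{equation}\label{eq:Lambda}
  X'=\Lambda_dX,\qquad\Lambda_d=\rho+a_d-\frac{c\,b_d^2}{1+c(\rho-a_d)} .
\end{equation}
Let $G=\av{e^{-\beta\tau}}$. Any solution of these linear equations has
$|X'+iY'|\le G|X+iY|$ and $|Y|\le|Y'|$, so $|\Lambda_d|\le G<1$.

For $d=1$ we have $X'=F_\phi$ and $X=1+F_\phi$, whence
\begin{equation}\label{eq:Flin}
  F_\phi=\frac{\Lambda_1}{1-\Lambda_1}.
\end{equation}
For $d=2$ write $F=[u^2]'$ and $W=[v^2]'$. Equation~(\ref{eq:Lambda}) and the
conservation of $|w|^2$ say that
\[
  F-W=\Lambda_2(1+F-c^2W),\qquad F+W=G(1+F+c^2W),
\]
and therefore
\begin{equation}\label{eq:Fquad}
  F_{\phi_c^2}=\frac{G+\Lambda_2-2c^2G\Lambda_2}
    {(1-G)(1-c^2\Lambda_2)+(1-\Lambda_2)(1-c^2G)} .
\end{equation}
When multiplied out, (\ref{eq:Flin}) and~(\ref{eq:Fquad}) are the two general
formulae of~\cite{kp}. Now let $\beta\downarrow0$, so that $G\to1$. Since
$\Lambda_2$ is $\Lambda_1$ at frequency $2\omega$, we obtain
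\begin{equation}\label{eq:doubling}
  A_{\phi_c^2}(\omega)=\frac1{1-c^2}+2A_\phi(2\omega),
\end{equation}
provided that $\Lambda_2\ne1$ at $\beta=0$.

It remains to evaluate $A_\phi$. At $\beta=0$ we have $\rho=1-P$. With
$D=P-a_1$, equation~(\ref{eq:Lambda}) gives
\begin{equation}\label{eq:Alin}
  1+A_\phi=\frac1{1-\Lambda_1}
    =\frac{1+(1-2P)c+cD}{D\,\bigl(1+(1-2P)c\bigr)+c\,(D^2+b_1^2)} .
\end{equation}

\subsection{Exponentially Distributed Trajectory Lengths}

Put $\varphi=\omega\tb$. Here $a_1+ib_1=P/(1-i\varphi)$, so
$D=P\varphi^2/(1+\varphi^2)$ and $D^2+b_1^2=PD$. Equations~(\ref{eq:Alin})
and~(\ref{eq:doubling}) become
\begin{equation}\label{eq:exp}
  A_\phi=r+\frac\gamma{\varphi^2},\qquad
  1+2A_{\phi_c^2}=\alpha+\frac\gamma{\varphi^2},
\end{equation}
where
\begin{equation}\label{eq:ag}
  \alpha=1+4r+\frac2{1-c^2},\qquad\gamma=\frac1P-\frac c{1+(1-P)c} .
\end{equation}
Both $\alpha$ and $\gamma$ exceed $r$.

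\subsection{Fixed Length Trajectories}

Here $a_1+ib_1=Pe^{i\varphi}$, so $D=2P\sin^2(\varphi/2)$ and $D^2+b_1^2=2PD$.
With $\nu=(1-c)/(1+c)$ the same two equations become
\begin{align}
  1+2A_\phi&=\nu\cot^2(\varphi/2)+\frac r{\sin^2(\varphi/2)},\nonumber\\
  1+2A_{\phi_c^2}&=\frac1{2\nu}+\frac\nu2\bigl(1+4\cot^2\varphi\bigr)
    +\frac{2r}{\sin^2\varphi}.\label{eq:fix}
\end{align}
The only case excluded from~(\ref{eq:doubling}) is $\sin\varphi=0$, in which
$u_\ell^2=1$ and $A_{\phi_c^2}=\infty$.

\section{Comparison of Costs}\label{sec:costs}

From now on $\omega=m$ and $\varphi=m\tb$. The operator is $M^2_c$ unless we say
otherwise, and
\[
  \cost=\frac V{m\,\dt}\,\varphi(1+2A).
\]

\subsection{Tuning at a Given Acceptance Rate}

For fixed lengths the minimum of~(\ref{eq:fix}) over the mixing angle is at
$\nu=(1+4\cot^2\varphi)^{-1/2}$, and it equals
\begin{equation}\label{eq:fixmin}
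  \min_c\,(1+2A)=\sqrt{1+4\cot^2\varphi}+\frac{2r}{\sin^2\varphi}.
\end{equation}

For exponential lengths we first hold $P<1$ and $\dt$ fixed and treat
$\varphi>0$ as free, as in~\cite{kp}. By~(\ref{eq:exp}),
$\varphi(1+2A)=\alpha\varphi+\gamma/\varphi$, which has the minimum
$2\sqrt{\alpha\gamma}$ at $\varphi=\sqrt{\gamma/\alpha}$. For HMC the
coefficients are $\alpha_0=(4-P)/P$ and $\gamma_0=1/P$, so the minimum is
\[
  g_0(P)=\frac{2\sqrt{4-P}}P\qquad\text{at}\quad\varphi=\frac1{\sqrt{4-P}} .
\]
For GHMC we must also vary $c$. We have
\[
  \frac1P\frac{d\ln(\alpha\gamma)}{dc}
  =\frac{4c}{(1-c^2)\bigl(4-P-(4-3P)c^2\bigr)}
   -\frac1{\bigl(1+(1-2P)c\bigr)\bigl(1+(1-P)c\bigr)},
\]
which has the sign of
\begin{equation}\label{eq:quartic}
  \frac{4c}{1+c}\cdot\frac{1+(1-2P)c}{1-c}\cdot\bigl(1+(1-P)c\bigr)
    +(4-3P)c^2-(4-P).
\end{equation}
This is negative for $c\le0$. On $[0,1)$ the three factors are non-negative and
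increasing, so it increases strictly to $+\infty$. It therefore has exactly one
zero, which is positive and minimises $\alpha\gamma$. We call the resulting
minimum $g(P)=\min_c2\sqrt{\alpha\gamma}$. Multiplying~(\ref{eq:quartic}) by
$1-c^2$ gives the quartic that is found from a Gr\"obner basis in~\cite{kp}.

The gain over HMC is limited. For $c<0$ we have $\alpha>\alpha_0$ and
$\gamma>\gamma_0$. For $c\ge0$ put $y=Pc$. Since $\alpha_0\le3/P^2$,
equation~(\ref{eq:ag}) gives, for every $P\le1$,
\begin{equation}\label{eq:third}
  \frac\alpha{\alpha_0}\cdot\frac\gamma{\gamma_0}
  \ge\Bigl(1+\frac{2y^2}{3(1-y^2)}\Bigr)(1-y)=\frac{3-y^2}{3(1+y)}\ge\frac13 .
\end{equation}
Thus $g<g_0\le\sqrt3\,g$. Also $\alpha\gamma\ge1$, because
$\alpha_0\gamma_0\ge3$.

\begin{example}
For the magnetisation, $\varphi(1+2A_M)=(1+2r)\varphi+2\gamma/\varphi$, and
$\gamma$ decreases to $2r/(2-P)$ as $c\to1$. The optimum is therefore at
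$\vartheta\to0$ and $\varphi=2\sqrt{1-P}/(2-P)$, where the cost is
$4V\sqrt{1-P}/(Pm\,\dt)$.
\end{example}

\subsection{Optimality of Long Trajectories}

We now let $P$ take its actual value as a function of $k$ and $\dt$. For both
distributions of lengths and every $c$,
\begin{equation}\label{eq:three}
  \cost\ge\frac V{m\,\dt}\max\Bigl(1,\ r\varphi,\ \frac r\varphi\Bigr).
\end{equation}
For exponential lengths this holds because $\alpha\gamma\ge1$ and
$\alpha,\gamma>r$. For fixed lengths it follows from~(\ref{eq:fixmin}), because
$1+4\cot^2\varphi\ge1/\sin^2\varphi\ge\max(1,\varphi^{-2})$.

Suppose that $\tb\le\max(1,\varepsilon_0V)$. Then (\ref{eq:mulow})
and~(\ref{eq:odds}) give
\begin{equation}\label{eq:rlow}
  r\gtrsim\sqrt V\,\dt^2\min(1,\tb).
\end{equation}
In~(\ref{eq:three}) take the geometric mean of the first entry and the larger of
the other two. The step size cancels, and with $T=\max(1,\tb)$ we are left with
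\begin{equation}\label{eq:master}
  \cost\gtrsim\frac{V^{5/4}}m\,\max\Bigl(mT,\ \frac1{mT}\Bigr)^{1/2}.
\end{equation}
For larger $\tb$ we have $mT=\varphi\ge\varepsilon_0\sqrt V$,
and~(\ref{eq:master}) already follows from $A\ge0$, which gives
$\cost\ge V\varphi/m$. So (\ref{eq:master}) holds for all parameters.

HMC with exponential lengths attains the order $V^{5/4}/m$. Take
$\dt=\frac12V^{-1/4}$ and $k=\lceil1/(m\,\dt)\rceil$. Then $\varphi\asymp1$,
$\mu\lesssim1$ by~(\ref{eq:mup}), and $P\ge\erfc(\frac12\sqrt\mu)\gtrsim1$
by~(\ref{eq:erfc}). Hence $\cost\lesssim V^{5/4}/m$ by~(\ref{eq:exp}).

\subsection{HMC and GHMC}

To find the constants for exponential lengths, put $x=V\dt^4$ and let $m\to0$,
so that $V\to\infty$. Suppose that $(x,\varphi,c)$ converges to a point of
$(0,\infty)^2\times(-1,1)$. Then (\ref{eq:mulim}) applies and $\mu_p=O(1/V)$, so
by~(\ref{eq:erfc}) and~(\ref{eq:exp})
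\[
  P\to\erfc\sqrt{3x/128},\qquad
  mV^{-5/4}\cost\to x^{-1/4}(\alpha\varphi+\gamma/\varphi).
\]
Every such point can be reached by rounding $k$ to an integer.

Conversely, suppose that $mV^{-5/4}\cost$ stays bounded. Then (\ref{eq:master})
keeps $\varphi$ away from $0$ and $\infty$. By~(\ref{eq:three})
and~(\ref{eq:rlow}), $mV^{-5/4}\cost\gtrsim\max(x^{-1/4},x^{1/4})$, which does
the same for $x$. Hence $\alpha$ is bounded, which keeps $|c|$ away from $1$. So
a subsequence converges as above. It follows that $mV^{-5/4}\inf\cost$ tends to
\begin{equation}\label{eq:K}
  K=\inf_{x>0}\,x^{-1/4}\,g\bigl(\erfc\sqrt{3x/128}\bigr),
\end{equation}
and $K>0$ by~(\ref{eq:master}). For HMC the same argument with $c=0$ gives the
constant $K_0$ defined with $g_0$ in place of $g$.

\subsection{L2MC}

Now $k=1$ and $\varphi=m\,\dt$. Let $V\to\infty$, with $m$ free to vary. If
$V\dt^6\to0$, then (\ref{eq:mu1}) and~(\ref{eq:erfc}) give
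$r\sim\sqrt{\mu/\pi}$, because $\mu\to0$ and $\mu_p/\mu=O(1/V)$.
By~(\ref{eq:fixmin}),
\begin{equation}\label{eq:l2mc}
  \min_c\cost\sim2V\left(\frac1{m\,\dt}
    +\sqrt{\frac{sV}{32\pi}}\,\frac\dt{m^2}\right)
  \ge2\left(\frac s{2\pi}\right)^{1/4}V^{5/4}m^{-3/2}.
\end{equation}
Equality holds in the last step at $\dt^4=32\pi m^2/(sV)$, for which indeed
$V\dt^6\to0$.

No other regime competes. Equations (\ref{eq:three}) and~(\ref{eq:rlow}) give
$\cost\gtrsim V^{3/2}\dt/m^2$, so a cost of $O(V^{5/4}m^{-3/2})$ forces
$\dt=O(V^{-1/4})$, and hence $V\dt^6\to0$. This completes the proof of the
following.

\begin{theorem}\label{thm:main}
Let $0<m\le1$ and $V\ge\max(4,m^{-2})$, and let $\cost$ be the cost for $M^2_c$
under Assumption~\ref{ass}. Infima are over $0<\dt\le\frac12$, $k\ge1$ and
$|c|<1$, with $c=0$ for HMC and $k=1$ for L2MC.
\begin{enumerate}
\item For exponential lengths at given $P<1$ and $\dt$, the cost has a unique
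  minimum $Vg(P)/(m\,\dt)$. It lies at the zero $c$ of~(\ref{eq:quartic}) and at
  $m\tb=\sqrt{\gamma/\alpha}$. For HMC the minimum is $2V\sqrt{4-P}/(Pm\,\dt)$,
  at $m\tb=1/\sqrt{4-P}$.
\item The bound~(\ref{eq:master}) holds for all parameters and both
  distributions of lengths. As $m\to0$, a cost of order $V^{5/4}/m$ therefore
  requires $\tb$ of order $1/m$, and bounded $\tb$ gives $z\ge3/2$.
\item For exponential lengths,
  $\inf\cost_{\rm GHMC}\asymp\inf\cost_{\rm HMC}\asymp V^{5/4}/m$. As $m\to0$,
  uniformly in $V$,
  \[
    \inf\cost_{\rm GHMC}\sim KV^{5/4}m^{-1},\qquad
    \inf\cost_{\rm HMC}\sim K_0V^{5/4}m^{-1},
  \]
  where $0<K\le K_0\le\sqrt3\,K<\infty$.
\item As $V\to\infty$, uniformly in $m$,
  \[
    \inf\cost_{\rm L2MC}\sim
    2\left(\frac{10+9m^2+3m^4+m^6/2}\pi\right)^{1/4}V^{5/4}m^{-3/2}.
  \]
\end{enumerate}
\end{theorem}

\section{Conclusions}\label{sec:conc}

The exponents come from the balance in~(\ref{eq:three}). The slowest mode needs
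at least $1/(m\,\dt)$ steps to decorrelate, and the reversals impose at least
$r/(m\tb)$ times as many. Since $r$ is at least of order
$\sqrt V\dt^2\min(1,\tb)$, the product of these two bounds cannot be lowered by
changing the step size. This turns the random walk picture with which Kennedy
and Pendleton explained their result into an inequality, valid for every mixing
angle and trajectory length.

Like the original result, Theorem~\ref{thm:main} is a statement about the model
of Assumption~\ref{ass}. We make no claim about the correlations between
Metropolis decisions in the actual algorithm, although
Sections~\ref{sec:leapfrog} and~\ref{sec:acc} hold for it without any
assumption. We have not revisited the side topics of~\cite{kp}, such as the
frequency of measurement, on which the comparison does not depend.

\appendix
\section{Estimate of the Spectral Average}

We prove (\ref{eq:mulow}) and~(\ref{eq:mulim}). For $0\le q\le1$ put
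\[
  \omega=\sqrt{m^2+4\sin^2\pi q},\qquad
  \tilde\omega=\frac2\dt\arcsin\frac{\omega\,\dt}2,\qquad
  f=\frac{\omega^4}{1-\omega^2\dt^2/4}.
\]
By~(\ref{eq:mup}), $\sigma=32\mu/(V\dt^4)$ is the Riemann sum at the points
$q=p/V$ for
\[
  I=\int_0^1f\sin^2(\tilde\omega\tb)\,dq .
\]
These functions extend continuously to the closed range $0\le m\le1$,
$0\le\dt\le\frac12$, and all estimates below are uniform on it.

We have $\omega\le\tilde\omega\le4\arcsin(\sqrt5/4)<3$. For $\tb\le1$ it follows
that $\sin(\tilde\omega\tb)\gtrsim\omega\tb$, and so
$\sigma\gtrsim s\tb^2\ge20\tb^2$.

For $\tb\ge1$ the integrand has Lipschitz constant $O(\tb)$, so
$\sigma=I+O(\tb/V)$. At distance at least $\varepsilon$ from $q=0,\frac12,1$ the
derivative $|\tilde\omega'|$ is bounded below, while $\tilde\omega''$, $f$ and
$f'$ are bounded. One integration by parts there gives
\[
  \int_0^1f\cos(2\tilde\omega\tb)\,dq=O(\varepsilon)+O_\varepsilon(1/\tb).
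\]
Hence $I-\frac12\int_0^1f\,dq\to0$ uniformly as $\tb\to\infty$. Now
$\frac12\int_0^1f\,dq\ge8\int_0^1\sin^4\pi q\,dq=3$, with equality at $m=\dt=0$.
This proves~(\ref{eq:mulim}), and it shows that $I\ge2$ for large $\tb$. On the
remaining compact set of $(\tb,m,\dt)$ the integral is continuous and positive.
Thus $I\gtrsim1$ for all $\tb\ge1$, and $\sigma\gtrsim1$ for
$1\le\tb\le\varepsilon_0V$ if $\varepsilon_0$ is small enough. This
proves~(\ref{eq:mulow}).

\end{document}
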